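# Exact parameter conditions for the monotone hybrid algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone hybrid algorithm seeks a point that is both a zero of a maximal monotone operator and a fixed point of a closed generalized nonexpansive mapping $T$, not necessarily a self-mapping. It is studied here with a fixed resolvent parameter and arbitrary weights $\theta_n\in(0,1]$ on $T$. In an infinite-dimensional Hilbert space and for $0<\alpha\le1$, the algorithm solves every consistent problem with locally $\alpha$-Hölder $T$ if and only if $\sum\theta_n^{2/(1+\alpha)}=\infty$. Without a Hölder assumption, the exact condition is $\sum\theta_n^2=\infty$. In particular, $\sum\theta_n=\infty$ suffices for Lipschitz mappings, whereas the ordinary hybrid method fails for some Lipschitz mapping of $\mathbb R^3$ whenever $\sum\theta_n^2<\infty$. Sufficiency follows from a new inequality for cutting-plane sequences in Banach spaces. The inequality also gives complexity $O(1/\varepsilon)$ for a level method, without extragradient steps, for Lipschitz monotone variational inequalities on bounded closed convex subsets of a Hilbert space.

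## 1. Introduction

Let $E$ be a real Banach space, $K\subset E$ a closed convex set, $A\subset E\times E^*$ a maximal monotone operator and $T:K\to E$ a mapping of nonexpansive type. Many problems of convex optimization ask for a point of
$$\Omega=F(T)\cap A^{-1}0,$$
where $F(T)$ is the fixed point set of $T$. The proximal point algorithm and the Mann iteration need not converge in norm, and projection steps are a standard remedy.

In a Hilbert space $H$, the *hybrid method* (see [3, 6, 11]) starts from $x_1=x\in K$ and sets
$$
\begin{cases}
v_n=(1-\theta_n)x_n+\theta_nTx_n,\\
K_n=\{u\in K:\|u-v_n\|\le\|u-x_n\|\},\\
Q_n=\{u\in K:\langle x_n-u,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{K_n\cap Q_n}x,
\end{cases}\tag{1.1}
$$
where $P$ denotes the metric projection. The *monotone hybrid method* [14], or shrinking projection method [15], retains the earlier constraints. Aibinu [1] combined it with the resolvent $J_r$ of $A$ and a second averaging step. In a Hilbert space, with fixed $r>0$, that algorithm is
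$$
\begin{cases}
x_1=x\in K,\quad K_0=Q_0=K,\quad S=TP_KJ_r,\\
u_n=\lambda_nx_n+(1-\lambda_n)Sx_n,\\
v_n=\beta_nu_n+(1-\beta_n)Sx_n,\\
K_n=\{u\in K_{n-1}\cap Q_{n-1}:\|u-v_n\|\le\|u-x_n\|\},\\
Q_n=\{u\in K_{n-1}\cap Q_{n-1}:\langle x_n-u,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{K_n\cap Q_n}x.
\end{cases}\tag{1.2}
$$
The parameters $\lambda_n,\beta_n\in[0,1]$ affect the iterates only through $\theta_n=1-\lambda_n\beta_n$, since $v_n=(1-\theta_n)x_n+\theta_nSx_n$.

The assumptions in [1] are $\liminf(1-\lambda_n)>0$ and $\beta_n\to1$. The second step therefore has vanishing weight, and the proof treats it as an error term. Can this step produce convergence by itself, for instance when $\lambda_n=1$ and $\beta_n=1-\frac1{2n}$? More generally, which parameter sequences make the method work?

The weakest published condition known to us for methods of this kind is $\limsup\theta_n>0$ (see [7]). The familiar bound $\sum\|x_{n+1}-x_n\|^2<\infty$ (see [3]) easily gives the sufficient condition $\sum\theta_n^2=\infty$. Neither covers $\theta_n=\frac1{2n}$.

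Theorem 3.5 answers the question in infinite-dimensional Hilbert spaces, for fixed $r$ and every sequence $\theta_n\in(0,1]$. For closed generalized nonexpansive mappings $T:K\to H$ with $\Omega\neq\emptyset$, the conditions are as follows.

| Further assumption on $T$ | Condition equivalent to $x_n\to P_\Omega x$ for the whole class |
|---|---|
| none, or continuity | $\sum\theta_n^2=\infty$ |
| locally $\alpha$-Hölder, $0<\alpha<1$ | $\sum\theta_n^{2/(1+\alpha)}=\infty$ |
| locally Lipschitz, or nonexpansive | $\sum\theta_n=\infty$ |

The gain from regularity depends on retaining constraints. Theorem 3.6 shows that (1.1) can fail for a Lipschitz mapping as soon as $\sum\theta_n^2<\infty$.

The main tool is Theorem 3.1, which bounds the depths of the successive cuts. The sum of these depths is a Riemann sum along a path of finite quadratic variation. Young's estimate for such sums [17] just fails to apply, even to Lipschitz integrands. The proof uses instead the constraints that remain active at each iterate. It also gives a sufficient condition in Banach spaces (Theorem 3.2) and a complexity bound for variational inequalities (Corollary 3.8).

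## 2. Preliminaries

All spaces are real. In Definitions 2.1–2.3 and Lemma 2.4, $E$ is uniformly smooth and $q$-uniformly convex for some $q\ge2$. The latter means that its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$.

**Definition 2.1.** The normalized duality mapping $J:E\to E^*$ is single-valued and norm continuous. Put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then $\varphi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\varphi(x,y)=\varphi(x,z)+\varphi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$

**Definition 2.2.** Following [1], $T:K\to E$ is *generalized nonexpansive* if $F(T)\ne\emptyset$ and $\varphi(p,Tx)\le\varphi(p,x)$ for all $x\in K$ and $p\in F(T)$. Such mappings are also called hemi-relatively nonexpansive. In a Hilbert space they are the quasi-nonexpansive mappings. The mapping $T$ is *closed* if its graph is norm closed.

**Definition 2.3.** The *resolvent* of a maximal monotone operator $A$ is $J_r=(J+rA)^{-1}J$. The *generalized projection* $\Pi_Cx$ onto a nonempty closed convex set $C$ is the minimizer of $\varphi(\cdot,x)$ on $C$. They satisfy (see [2, 8])
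$$\varphi(p,J_rx)+\varphi(J_rx,x)\le\varphi(p,x)\qquad(p\in A^{-1}0),\tag{2.2}$$
$$\varphi(p,\Pi_Cx)+\varphi(\Pi_Cx,x)\le\varphi(p,x)\qquad(p\in C).\tag{2.3}$$

**Lemma 2.4** ([16]). *For each bounded subset of $E$ there is $\sigma>0$ such that $\varphi(x,y)\ge\sigma\|x-y\|^q$ for all $x,y$ in that subset.*

**Lemma 2.5** ([5, 10]). *Let $D$ be a subset of a Hilbert space $H$. An $\alpha$-Hölder mapping $D\to H$, where $0<\alpha\le1$, has an $\alpha$-Hölder extension to $H$. If $D$ is closed, a continuous mapping $D\to H$ has a continuous extension to $H$.*

**Definition 2.6.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nonincreasing on $(0,\infty)$. Examples are $Lt^\alpha$ with $0\le\alpha\le1$, where $t^0=1$.

## 3. Main Results

The first result concerns a general cutting-plane process. Let $K$ be a convex subset of a Banach space $E$, let $q\ge2$, and let $\rho:E\to\mathbb R$ be Gâteaux differentiable. Consider points $x_1,\dots,x_{N+1}\in K$, functionals $g_1,\dots,g_N\in E^*$ and *depths* $b_1,\dots,b_N\ge0$. Write
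$$H_n=\{z:\langle x_n-z,g_n\rangle\ge b_n\},\qquad K(I)=K\cap\bigcap_{i\in I}H_i .$$
Assume the following for a modulus $\omega$ and a number $R>0$.

* **(a)** There are index sets with $I_1=\emptyset$ and $I_{n+1}\subset I_n\cup\{n\}$ such that each $x_n$ minimizes $\rho$ on $K(I_n)$, and $x_{n+1}$ also minimizes $\rho$ on $K(I_n\cup\{n\})$.
* **(b)** $\rho(x_m)\ge\rho(x_n)+\langle x_m-x_n,\rho'(x_n)\rangle+\|x_m-x_n\|^q$ for all $m,n$, and $\rho(x_{N+1})-\rho(x_1)\le R^q$.
* **(c)** $\|g_m-g_n\|\le\omega(\|x_m-x_n\|)$ for $1\le m,n\le N$.
* **(d)** Some $g_0\in E^*$ satisfies $\|g_1-g_0\|\le\omega(R)$ and $\langle x_1-z,g_0\rangle\le0$ for all $z\in K$.

Condition (a) allows all constraints to be kept. For convex $\rho$ it also allows inactive ones to be discarded, as in [18]. Condition (d) holds with $g_0=0$ if $\|g_1\|\le\omega(R)$.

**Theorem 3.1.** *Under (a)–(d), there are numbers $\delta_n\ge0$ such that*
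$$b_n\le12q\,\delta_n\,\omega(\delta_n)\quad(1\le n\le N),\qquad\sum_{n=1}^N\delta_n^q\le3R^q .$$
*In particular, if $\omega(t)=Lt^\alpha$, then*
$$\sum_{n=1}^Nb_n^{q/(1+\alpha)}\le3\,(12qL)^{q/(1+\alpha)}R^q.\tag{3.1}$$

*Proof.* **Step 1: Each new constraint is active.** Put $\Delta_n=\rho(x_{n+1})-\rho(x_n)$ for $n\ge1$, and $\Delta_0=R^q$. Since $x_{n+1}\in K(I_n)$, minimality of $x_n$ gives $\langle x_{n+1}-x_n,\rho'(x_n)\rangle\ge0$. By (b),
$$\|x_{n+1}-x_n\|^q\le\Delta_n .$$
We claim that
$$b_n=\langle x_n-x_{n+1},g_n\rangle.\tag{3.2}$$
Otherwise the right side exceeds $b_n$, so $x_{n+1}\ne x_n$. A short move from $x_{n+1}$ towards $x_n$ then stays in $K(I_n\cup\{n\})$. It decreases $\rho$, because (b) gives $\langle x_n-x_{n+1},\rho'(x_{n+1})\rangle<0$. This contradicts (a).

**Step 2: One earlier constraint controls $b_n$.** Fix $n$ with $b_n>0$, so that $\Delta_n>0$. Let
$$\mathcal A=\{0\}\cup\{i\in I_n:\langle x_i-x_n,g_i\rangle=b_i\}.$$
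By (3.2) and (d),
$$\langle x_{i+1}-x_n,g_i\rangle\le0\qquad(i\in\mathcal A).\tag{3.3}$$
Minimality of $x_n$ has the following consequence.

$(*)$ If $x_n+\epsilon d\in K$ for small $\epsilon>0$ and $\langle d,\rho'(x_n)\rangle<0$, then $\langle d,g_j\rangle>0$ for some $j\in\mathcal A\setminus\{0\}$.

For $i\in\mathcal A$ define
$$t_i=\rho(x_n)-\rho(x_{i+1})+\|x_n-x_{i+1}\|^q,\qquad M_i=\max\{t_i,\Delta_n\},$$
$$W_i=\|g_n-g_i\|\,\Delta_nM_i^{1/q-1}.$$
Then $\|x_n-x_{i+1}\|\le t_i^{1/q}$, and (b) gives $\langle x_{i+1}-x_n,\rho'(x_n)\rangle\le-t_i$. We show that
$$b_n\le3\max_{k\in\mathcal A}W_k.\tag{3.4}$$

Suppose first that $t_i\ge\Delta_n$ for some $i\in\mathcal A$, and take the largest such $i$. Put
$$d=\Delta_n(x_{i+1}-x_n)+t_i(x_{n+1}-x_n).$$
By (b),
$$\langle d,\rho'(x_n)\rangle\le-\Delta_nt_i+t_i\big(\Delta_n-\|x_{n+1}-x_n\|^q\big)<0 .$$
Choose $j$ by $(*)$. If $j\le i$, then $j\in I_{i+1}$, since a discarded index never returns. In that case $x_{i+1}$ and $x_{n+1}$ both lie in $H_j$, and the constraint is an equality at $x_n$. This would give $\langle d,g_j\rangle\le0$. Hence $j>i$, so $t_j<\Delta_n$ and $W_j=\|g_n-g_j\|\Delta_n^{1/q}$.

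From $\langle d,g_j\rangle>0$ and (3.3),
$$
\langle x_n-x_{n+1},g_j\rangle\le\frac{\Delta_n}{t_i}\langle x_{i+1}-x_n,g_j-g_i\rangle
\le\Delta_nt_i^{1/q-1}\|g_j-g_i\|\le W_i+W_j .
$$
Also $\langle x_n-x_{n+1},g_n-g_j\rangle\le W_j$. Thus (3.2) gives $b_n\le W_i+2W_j$.

Suppose next that $t_i<\Delta_n$ for every $i\in\mathcal A$. Then $\|x_1-x_n\|\le\Delta_n^{1/q}$, and (d) gives
$$\langle x_1-x_{n+1},g_n\rangle\le\langle x_1-x_{n+1},g_n-g_0\rangle\le2W_0 .$$
If $x_n=x_1$, this proves (3.4). Otherwise, $(*)$ applies to $d=x_1-x_n$ and gives $j\in\mathcal A$ with
$$\langle x_n-x_1,g_n\rangle\le\langle x_n-x_1,g_n-g_j\rangle\le W_j .$$
Adding the last two inequalities proves (3.4).

**Step 3: Summation.** Put $\Psi(t)=t^{1/q}\omega(t^{1/q})$. This function is nondecreasing, and $\Psi(t)/t$ is nonincreasing because $q\ge2$. In particular, $\mu\Psi(t)\le\Psi(\mu t)$ for $0\le\mu\le1$.

For $0\le k\le n\le N$ let $s_{k,n}=\Delta_{k+1}+\dots+\Delta_n$, with $s_{k,k}=0$. For $k<n$ put
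$$
\mu_{k,n}=\Big(\frac{s_{k,n}}{2\Delta_k}\Big)^{1/q}-\Big(\frac{s_{k,n-1}}{2\Delta_k}\Big)^{1/q}\quad\text{if }s_{k,n}<2\Delta_k,
$$
and $\mu_{k,n}=0$ otherwise. By telescoping, $\sum_n\mu_{k,n}\le1$. Define
$$\delta_n^q=\Delta_n+\sum_{k=0}^{n-1}\mu_{k,n}\Delta_k .$$
Then $\sum_n\delta_n^q\le\Delta_0+2\sum_{n\ge1}\Delta_n\le3R^q$.

Let $n$ and $k\in\mathcal A$ be as in Step 2. Comparing both $g_n$ and $g_k$ with $g_{k+1}$ gives
$$\|g_n-g_k\|\le\omega(M_k^{1/q})+\omega(\Delta_k^{1/q}).$$
If $M_k\ge\Delta_k$, then $W_k\le2\Delta_n\Psi(M_k)/M_k\le2\Psi(\Delta_n)$.

If $M_k<\Delta_k$, then $s_{k,n}\le t_k+\Delta_n\le2M_k<2\Delta_k$. Concavity of $t^{1/q}$ gives
$$\Delta_nM_k^{1/q-1}\le\Delta_n(s_{k,n}/2)^{1/q-1}\le2q\,\mu_{k,n}\Delta_k^{1/q}.$$
Hence $W_k\le4q\,\mu_{k,n}\Psi(\Delta_k)\le4q\,\Psi(\mu_{k,n}\Delta_k)$.

In both cases $W_k\le4q\,\Psi(\delta_n^q)$, and (3.4) completes the proof. ∎

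The next theorem treats a Banach space form of (1.2). It differs from the Banach space scheme in [1] in two respects: generalized projections replace sunny retractions, and $\theta_n$ multiplies the depth of the cut directly.

**Theorem 3.2.** *Let $K$ be a closed convex subset of a uniformly smooth and $q$-uniformly convex Banach space $E$. Let $A\subset E\times E^*$ be maximal monotone, and let $T:K\to E$ be closed and generalized nonexpansive, with $\Omega\ne\emptyset$. Fix $r>0$, and put $S=T\Pi_KJ_r$ and $G=J-JS$. For $\theta_n\in(0,1]$ define*
$$
\begin{cases}
x_1=x\in K,\quad C_1=K,\\
C_{n+1}=\{u\in C_n:2\langle x_n-u,Gx_n\rangle\ge\theta_n\varphi(x_n,Sx_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x .
\end{cases}\tag{3.5}
$$
*Let $0\le\alpha\le1$. If $\alpha>0$, assume that $G$ is locally $\alpha$-Hölder on $K$. If $\sum\theta_n^{q/(1+\alpha)}=\infty$, then $\{x_n\}$ converges strongly to the unique minimizer $\Pi_\Omega x$ of $\varphi(\cdot,x)$ on $\Omega$.*

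*Proof.* **Step 1: The sequence is defined and converges.** Let $p\in\Omega$ and $u\in K$. Put $y=J_ru$ and $z=\Pi_Ky$. By (2.2) and (2.3),
$$\varphi(p,Su)+\varphi(z,y)+\varphi(y,u)\le\varphi(p,u).\tag{3.6}$$
Now (2.1) gives $2\langle u-p,Gu\rangle\ge\varphi(u,Su)$. Thus each $C_n$ is a closed convex set containing $\Omega$. For $m\ge n$, (2.3) gives
$$\varphi(x_m,x_n)+\varphi(x_n,x)\le\varphi(x_m,x),\qquad\varphi(p,x_n)+\varphi(x_n,x)\le\varphi(p,x).\tag{3.7}$$
So $\varphi(x_n,x)$ increases to a finite limit, and $\{x_n\}$ is bounded. By Lemma 2.4 it is a Cauchy sequence. Let $v\in K$ be its limit. By (3.6), the sequences $y_n=J_rx_n$, $z_n=\Pi_Ky_n$ and $Sx_n=Tz_n$ are bounded.

**Step 2: The residual tends to zero along a subsequence.** There are $n_0$ and $L$ such that
$$\|Gx_m-Gx_n\|\le L\|x_m-x_n\|^\alpha\qquad(m,n\ge n_0).$$
For $\alpha>0$ this follows from the Hölder condition near $v$. For $\alpha=0$ it follows from boundedness.

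Take $\sigma$ from Lemma 2.4 for the set $\{x_n\}$. Put $\rho=\sigma^{-1}\varphi(\cdot,x)$, choose $R>0$ with $R^q\ge\rho(p)$, and enlarge $L$ so that $\|Gx_{n_0}\|\le LR^\alpha$. Theorem 3.1 applies to every finite segment beginning at $x_{n_0}$, with underlying set $C_{n_0}$, all constraints kept, and
$$g_0=0,\qquad g_n=Gx_n,\qquad b_n=\tfrac12\theta_n\varphi(x_n,Sx_n).$$
Therefore
$$\sum_n\big(\theta_n\varphi(x_n,Sx_n)\big)^{q/(1+\alpha)}<\infty .$$
The hypothesis on $\theta_n$ implies $\liminf\varphi(x_n,Sx_n)=0$.

**Step 3: Identification of the limit.** By Lemma 2.4, $Sx_n\to v$ along a subsequence. Along it, $\varphi(p,x_n)-\varphi(p,Sx_n)\to0$. Hence (3.6) and Lemma 2.4 give $y_n\to v$ and $z_n\to v$. Since $T$ is closed, $Tv=v$. Since $(y_n,(Jx_n-Jy_n)/r)\in A$ and $A$ has closed graph, $0\in Av$. Thus $v\in\Omega$.

Finally, (3.7) gives $\varphi(p,v)+\varphi(v,x)\le\varphi(p,x)$ for every $p\in\Omega$. Hence $v=\Pi_\Omega x$. ∎

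Two lemmas are needed for the converse. The first turns a prescribed sequence into data for an admissible mapping.

**Lemma 3.3.** *Let $\{x_n\}$ and $\{w_n\}$ be bounded sequences in a Hilbert space $H$, with $w_n=Vx_n$ for a continuous mapping $V:H\to H$. Suppose that $p\in H$ satisfies*
$$\inf_n\big(2\langle p-x_n,w_n\rangle-\|w_n\|^2\big)>0.\tag{3.8}$$
*Then there is a continuous generalized nonexpansive mapping $T:H\to H$ with $F(T)=\{p\}$ and $Tx_n=x_n+w_n$. If $V$ is $\alpha$-Hölder, then $T$ is $\alpha$-Hölder on bounded sets. If $V$ is Lipschitz, so is $T$.*

*Proof.* By (3.8) and boundedness, there is $\kappa\in(0,1)$ with $\|x_n+w_n-p\|\le\kappa\|x_n-p\|$ for all $n$. Let $Tu$ be the projection of $u+Vu$ onto the closed ball with center $p$ and radius $\kappa\|u-p\|$. Then $Tx_n=x_n+w_n$ and $\|Tu-p\|\le\kappa\|u-p\|$, so $F(T)=\{p\}$. The projection onto a ball with fixed center is $1$-Lipschitz in both the point and the radius. This gives the stated regularity. ∎

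The second lemma supplies the normals of the cuts. It also supplies combinations of active normals that will certify each projection.

**Lemma 3.4.** *Let $0\le\alpha<1$, $\theta_n\in(0,1]$ and $\sum\theta_n^{2/(1+\alpha)}<\infty$. There are numbers $0=t_1<t_2<\cdots$ with finite limit $\tau$, and a bounded sequence of nonnegative functions $f_n\in L^2(0,\tau)$, with the following properties.*

1. *$\int_{t_n}^{t_{n+1}}f_n=\theta_n$ for all $n$, and $\inf_n\int_0^\tau f_n>0$.*
2. *If $\alpha=0$, then $\{f_n\}$ converges in $L^2$. If $\alpha>0$, then $\|f_m-f_n\|^2\le C|t_m-t_n|^\alpha$ for a constant $C$.*
3. *For each $m\ge2$ there is a nonnegative linear combination $y_m$ of those $f_i$, $i<m$, that vanish on $(t_{i+1},t_m)$, such that $\sup_m\|y_m\|<\infty$ and*
$$\int_{t_k}^{t_m}y_m\ge(1+\tau)(t_m-t_k)\qquad(k<m),\tag{3.9}$$
$$\int_{t_m}^{t_k}y_m\le t_2\,(t_k-t_m)\qquad(k>m).\tag{3.10}$$

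*Proof.* Write $\ell_n=t_{n+1}-t_n$ and $U_n=(t_n,t_{n+1})$.

**Step 1: The case $\alpha=0$.** Put
$$e_n=\Big(\sum_{k\ge n}\theta_k^2\Big)^{1/2},\qquad\ell_n=\min\{\theta_n,\theta_n^2/e_n\}.$$
Since $\theta_n^2/e_n\le2(e_n-e_{n+1})$, the lengths $\ell_n$ are summable. Also $\theta_n^2/\ell_n=\max\{\theta_n,e_n\}\to0$. Set
$$f_n=\mathbf 1_{(0,t_n)}+\frac{\theta_n}{\ell_n}\mathbf 1_{U_n},\qquad y_m=(1+\tau)f_{m-1}.$$
Then $f_n\to\mathbf 1_{(0,\tau)}$ in $L^2$. Moreover, $f_{m-1}\ge1$ almost everywhere on $(0,t_m)$, and $f_{m-1}=0$ on $(t_m,\tau)$. All three properties follow.

**Step 2: The functions for $0<\alpha<1$.** Put $\gamma=(1+\alpha)/2$ and $\ell_n=\theta_n^{1/\gamma}$. These lengths are summable by hypothesis. Choose $c\in(0,\frac13]$ with
$$2(1+\tau)(2c)^{1-\gamma}\le t_2.\tag{3.11}$$
Let $h$ be the Riemann–Liouville kernel, $h(u)=u^{\gamma-1}$ for $u>0$ and $h(u)=0$ for $u\le0$. Define
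$$
\chi_j(t)=\max\Big\{0,\,1-\frac{|t-t_j|}{c\ell_j}\Big\},\qquad
f_n(u)=h(t_n-u)+\sum_j\chi_j(t_n)\,\ell_j^{\gamma-1}\mathbf 1_{U_j}(u).
$$
Then $\int_{U_n}f_n=\ell_n^\gamma=\theta_n$. For $k\le i$,
$$\int_{t_k}^{t_{i+1}}f_i\ge\gamma^{-1}(t_i-t_k)^\gamma+\ell_i^\gamma\ge(t_{i+1}-t_k)^\gamma.\tag{3.12}$$
Taking $k=1$ completes the proof of property 1.

**Step 3: Regularity.** Let $\delta=|t_m-t_n|>0$. By scaling,
$$\int_{\mathbb R}|h(u+\delta)-h(u)|^2\,du=\delta^\alpha\int_{\mathbb R}|h(u+1)-h(u)|^2\,du .$$
The last integral is finite because $\frac12<\gamma<1$. The remaining part of $f_m-f_n$ has squared norm
$$\sum_j\ell_j^\alpha\,|\chi_j(t_m)-\chi_j(t_n)|^2.\tag{3.13}$$
If $j<j'$ and both $\chi_j(t)$ and $\chi_{j'}(t)$ are positive, then
$$\ell_j\le t_{j'}-t_j<c(\ell_j+\ell_{j'}),$$
so $\ell_j<\ell_{j'}/2$. Splitting at $\ell_j=\delta$ and summing two geometric series therefore gives, for every $t$,
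$$\sum_{j:\,\chi_j(t)>0}\ell_j^\alpha\min\Big\{1,\frac{\delta^2}{c^2\ell_j^2}\Big\}\le\Big(\frac1{1-2^{-\alpha}}+\frac2{c^2}\Big)\delta^\alpha .$$
Applied at $t=t_m$ and $t=t_n$, this bounds (3.13) by a constant times $\delta^\alpha$. Property 2 follows. The doubling of lengths also shows that the sum defining $f_1$ is finite, so $\{f_n\}$ is bounded in $L^2$.

**Step 4: The combinations $y_m$.** Fix $m\ge2$ and put $d_i=t_m-t_i$ for $i\le m$. Call $i<m$ *active* if $f_i$ vanishes on $(t_{i+1},t_m)$. The index $m-1$ is active.

If $i$ is not active, there is $j$ with $i<j<m$ and $t_j-t_i<c\ell_j$. Replace $i$ by $j$, and repeat until an active index $\pi(i)$ is reached. For active $i$ put $\pi(i)=i$. The intervals $U_j$ met along the way are disjoint subsets of $(t_i,t_m)$. Thus $t_{\pi(i)}-t_i\le cd_i$, and
$$i\le\pi(i)<m,\qquad d_{\pi(i)}\ge d_i/2.\tag{3.14}$$
Define
$$\nu_i=d_i^{1-\gamma}-d_{i+1}^{1-\gamma},\qquad y_m=2(1+\tau)\sum_{i<m}\nu_if_{\pi(i)} .$$
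Since $\sum_i\nu_i\le\tau^{1-\gamma}$, the functions $y_m$ are bounded in $L^2$.

Let $k<m$, and let $i_0\ge k$ be the first index with $d_{i_0+1}\le d_k/2$. Then $d_{i_0}>d_k/2$. For $i_0\le i<m$, (3.12) and (3.14) give $\int_{t_k}^{t_m}f_{\pi(i)}\ge(d_k/2)^\gamma$. The weights $\nu_i$ of these indices sum to $d_{i_0}^{1-\gamma}$. Therefore
$$\int_{t_k}^{t_m}y_m\ge2(1+\tau)(d_k/2)^{1-\gamma}(d_k/2)^\gamma=(1+\tau)d_k,$$
which is (3.9).

Let $j\ge m$. Then $\int_{U_j}f_{\pi(i)}=\chi_j(t_{\pi(i)})\ell_j^\gamma$. This can be nonzero only if $d_{\pi(i)}<c\ell_j$, and hence only if $d_i<2c\ell_j$. The weights of such indices sum to at most $(2c\ell_j)^{1-\gamma}$. By (3.11),
$$\int_{U_j}y_m\le2(1+\tau)(2c)^{1-\gamma}\ell_j\le t_2\ell_j .$$
Summing over $m\le j<k$ proves (3.10). ∎

The main theorem can now be proved.

**Theorem 3.5.** *Let $H$ be an infinite-dimensional Hilbert space, $r>0$ and $0\le\alpha\le1$. Let $\lambda_n,\beta_n\in[0,1]$ satisfy $\theta_n=1-\lambda_n\beta_n>0$. The following are equivalent.*

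* **(i)** *$\sum_n\theta_n^{2/(1+\alpha)}=\infty$.*
* **(ii)** *The sequence (1.2) converges strongly to $P_\Omega x$ whenever $K\subset H$ is closed and convex, $x\in K$, $A$ is maximal monotone, $\Omega\ne\emptyset$, and $T:K\to H$ is closed, generalized nonexpansive and, if $\alpha>0$, locally $\alpha$-Hölder.*

*If (i) fails, there is an example with $A=0$ and $K$ bounded in which $T$ has a unique fixed point and the iterates converge to a different point. In this example $T$ is continuous if $\alpha=0$, $\alpha$-Hölder if $0<\alpha<1$, and nonexpansive if $\alpha=1$.*

*Proof.* **Step 1: Sufficiency.** In (1.2), $x_n$ is the projection of $x$ onto $K_{n-1}\cap Q_{n-1}$. Hence $Q_n=K_{n-1}\cap Q_{n-1}$. Since $\theta_n>0$, the inequality $\|u-v_n\|\le\|u-x_n\|$ is equivalent to
$$2\langle u-x_n,Sx_n-x_n\rangle\ge\theta_n\|Sx_n-x_n\|^2.\tag{3.15}$$
Thus (1.2) coincides with (3.5). The mapping $P_KJ_r$ is nonexpansive, so $I-S$ is locally $\alpha$-Hölder when $T$ is. Theorem 3.2 with $q=2$ shows that (i) implies (ii).

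Assume from now on that (i) fails. Take $A=0$ and $x=0$, so that $S=T$ on $K$.

**Step 2: The case $\alpha=1$.** Identify a line in $H$ with $\mathbb R$. Put $p=1+\sum\theta_n$, $K=[0,p]$ and $Tu=\min\{u+1,p\}$. This mapping is nonexpansive and $F(T)=\{p\}$. By (3.15) and induction, $x_{n+1}=x_n+\theta_n/2$. The limit is $(p-1)/2\ne p$.

**Step 3: The example for $0\le\alpha<1$.** Take $t_n,\tau,f_n,y_m$ from Lemma 3.4. Identify a closed subspace of $H$ with the orthogonal sum $\mathbb Ra\oplus\mathbb Re\oplus L^2(0,\tau)$, where $\|a\|=\|e\|=1$. Put $M=1+\sup\|f_n\|$ and $\eta=2/M^2$, and define
$$
\xi_n=t_na+\mathbf 1_{(0,t_n)},\qquad w_n=\eta\Big(f_n+\sqrt{M^2-\|f_n\|^2}\;e\Big).
$$
Then $\xi_1=0$, $\|w_n\|^2=2\eta$ and $\xi_n\to\xi=\tau a+\mathbf 1_{(0,\tau)}$.

Let $p=\Lambda_1\mathbf 1_{(0,\tau)}+\Lambda_2a$. By property 1, choose $\Lambda_1>1$ so large that
$$\langle p-\xi_n,f_n\rangle\ge(\Lambda_1-1)\int_0^\tau f_n\ge2\qquad(n\ge1).$$
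Then $2\langle p-\xi_n,w_n\rangle-\|w_n\|^2\ge2\eta$, so (3.8) holds for every $\Lambda_2$.

For $m\ge2$ we have $\langle a,\xi_m-y_m\rangle=t_m\ge t_2$, and the sequences $\xi_m,y_m$ are bounded. Hence $\Lambda_2$ can be chosen so that
$$\langle p-\xi_m,\xi_m-y_m\rangle\ge0\qquad(m\ge2).\tag{3.16}$$

The vector $w_n$ is a Lipschitz function of $f_n$, and $\|\xi_m-\xi_n\|^2\ge|t_m-t_n|$. By property 2, the mapping $\xi_n\mapsto w_n$ is $\alpha$-Hölder if $\alpha>0$. If $\alpha=0$, it extends continuously to the compact set $\{\xi_n:n\ge1\}\cup\{\xi\}$. Lemmas 2.5 and 3.3 give a generalized nonexpansive mapping $T$ with
$$F(T)=\{p\},\qquad T\xi_n=\xi_n+w_n .$$
Restrict $T$ to the closed convex hull $K$ of $p$ and the points $\xi_n$. This set is bounded, and $T$ has the required regularity on it.

**Step 4: The iterates are the points $\xi_n$.** Direct calculation gives
$$
\langle\xi_k-\xi_m,\xi_m\rangle=
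\begin{cases}
-(1+t_m)(t_m-t_k),&k<m,\\
t_m(t_k-t_m),&k>m.
\end{cases}
$$
Also $\langle\xi_k-\xi_m,y_m\rangle=\int_{t_m}^{t_k}y_m$. Thus (3.9) and (3.10) imply $\langle\xi_k-\xi_m,\xi_m-y_m\rangle\ge0$ for all $k$ and all $m\ge2$. Together with (3.16), this gives
$$\langle u-\xi_m,\xi_m\rangle\ge\langle u-\xi_m,y_m\rangle\qquad(u\in K,\ m\ge2).\tag{3.17}$$

Suppose that $m\ge2$ and $x_i=\xi_i$ for $i<m$. Since $e\perp K$, (3.15) shows that $x_m$ is the projection of $0$ onto
$$C_m=\{u\in K:\langle u-\xi_i,f_i\rangle\ge\theta_i\text{ for all }i<m\}.$$
We have
$$\langle\xi_m-\xi_i,f_i\rangle=\theta_i+\int_{t_{i+1}}^{t_m}f_i .$$
So $\xi_m\in C_m$, and equality holds at $\xi_m$ in every constraint whose normal occurs in $y_m$. Consequently $\langle u-\xi_m,y_m\rangle\ge0$ for $u\in C_m$. By (3.17), $\langle u-\xi_m,\xi_m\rangle\ge0$ on $C_m$, which means that $x_m=\xi_m$.

The iterates therefore converge to $\xi$. Since $\Lambda_1>1$, we have $\xi\ne p$. ∎

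For the ordinary hybrid method, Lipschitz continuity does not remove the need for $\sum\theta_n^2=\infty$.

**Theorem 3.6.** *Let $\theta_n\in(0,1]$ and $\sum\theta_n^2<\infty$. There is a Lipschitz generalized nonexpansive mapping $T:\mathbb R^3\to\mathbb R^3$ with a unique fixed point $p$ such that the sequence (1.1), with $K=\mathbb R^3$ and $x=0$, satisfies $\inf_n\|x_n-p\|>0$.*

*Proof.* Put $a=(0,0,1)$, $x_1=0$, $x_2=(1,0,1)$ and $w_1=2x_2/\theta_1$. For $n\ge2$ define
$$w_n=\tfrac12x_n+a\times x_n,\qquad\mu_n=\frac{\theta_n\|w_n\|^2}{2\|a\times x_n\|^2},\qquad x_{n+1}=x_n+\mu_n\,a\times x_n .$$
For $n\ge2$, the third coordinate of $x_n$ is $1$, and $s_n=\|a\times x_n\|$ satisfies $s_2=1$ and $s_{n+1}^2=(1+\mu_n^2)s_n^2$. Hence
$$\|w_n\|^2=\tfrac14(1+s_n^2)+s_n^2\le\tfrac32s_n^2,\qquad0<\mu_n\le\tfrac34\theta_n .$$
Since $\sum\mu_n^2<\infty$, the sequences $\{x_n\}$ and $\{w_n\}$ are bounded.

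The mapping $x_n\mapsto w_n$ is Lipschitz, because it agrees with a linear mapping except at the isolated point $x_1$. Also $\langle a,w_n\rangle\ge\frac12$ for all $n$. Thus (3.8) holds for $p=\Lambda a$ with $\Lambda>1$ large. Take $T$ from Lemmas 2.5 and 3.3.

The first step of (1.1) gives $\theta_1w_1/2=x_2$. For $n\ge2$, its two constraints are
$$\langle u-x_n,x_n\rangle\ge0,\qquad2\langle u-x_n,w_n\rangle\ge\theta_n\|w_n\|^2 .$$
Both are equalities at $x_{n+1}$. Moreover, $x_{n+1}=(1-\mu_n/2)x_n+\mu_nw_n$ is a nonnegative combination of their inner normals. Hence $x_{n+1}$ is the projection of $0$ onto their intersection. So $\{x_n\}$ is the sequence (1.1), and $\|x_n-p\|\ge\Lambda-1$. ∎

Theorem 3.1 also has quantitative consequences.

**Corollary 3.7.** *Let $K$ be a closed convex subset of a Hilbert space, $A$ maximal monotone, and $T:K\to H$ generalized nonexpansive and $L$-Lipschitz, with $\Omega\ne\emptyset$. If $\theta_n\in(0,1]$, the sequence (1.2) satisfies*
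$$\sum_n\theta_n\|x_n-Sx_n\|^2\le144\,(1+L)\,\|x-P_\Omega x\|^2 .$$

*Proof.* Put $R=\|x-P_\Omega x\|$. The case $R=0$ is trivial. The mapping $I-S$ is $(1+L)$-Lipschitz and vanishes at $P_\Omega x$, so $\|x-Sx\|\le(1+L)R$. Apply (3.1) with $q=2$, $\rho(u)=\|u-x\|^2$, $\omega(t)=(1+L)t$, $g_0=0$, $g_n=x_n-Sx_n$ and $b_n=\theta_n\|g_n\|^2/2$. ∎

**Corollary 3.8.** *Let $K$ be a closed convex subset of a Hilbert space, with diameter $D\in(0,\infty)$. Let $B:K\to H$ be monotone and satisfy $\|Bu-Bv\|\le L\|u-v\|^\alpha$, where $0\le\alpha\le1$. Given $\varepsilon>0$ and $x_0\in K$, let $x_1$ minimize $\langle\cdot,Bx_0\rangle$ on $K$. Set $C_1=K$ and*
$$C_{n+1}=\{u\in C_n:\langle x_n-u,Bx_n\rangle\ge\varepsilon\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .$$
*Then $C_{n+1}=\emptyset$ for some $n\le1+3D^2(24L/\varepsilon)^{2/(1+\alpha)}$. At that point the stored constraints yield a convex combination $\bar x$ of $x_1,\dots,x_n$ such that*
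$$\sup_{u\in K}\langle\bar x-u,Bu\rangle\le\varepsilon .$$

*Proof.* Apply (3.1) with $q=2$, $\rho(u)=\|u-x_1\|^2$, $R=D$, $g_i=Bx_i$ for $i\ge0$, and $b_i=\varepsilon$. At most $3D^2(24L/\varepsilon)^{2/(1+\alpha)}$ projections can be completed.

When $C_{n+1}=\emptyset$, the convex set
$$\{(\langle x_i-u,Bx_i\rangle-\varepsilon)_{i=1}^n:u\in K\}\subset\mathbb R^n$$
misses the nonnegative orthant. Separation gives weights $\mu_i\ge0$ with sum $1$ such that $\sum\mu_i\langle x_i-u,Bx_i\rangle\le\varepsilon$ on $K$. By monotonicity, $\bar x=\sum\mu_ix_i$ has the required property. ∎

The scheme in Corollary 3.8 is a level method with a fixed center. The analyses of level methods in [4, 9] give $O(\varepsilon^{-2})$ steps for bounded operators. The order $\varepsilon^{-2/(1+\alpha)}$ is known for Mirror-Prox [12] and its universal version [13], both of which take extragradient steps. Corollary 3.8 shows that the cuts alone attain this order, with one evaluation of $B$ per step and no knowledge of $L$ or $\alpha$.

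## 4. Conclusion

For a fixed resolvent parameter, the positive weight sequences that make the monotone hybrid algorithm converge to a solution have been determined for every Hölder class in an infinite-dimensional Hilbert space. For $\theta_n=n^{-s}$, the condition is $s\le(1+\alpha)/2$. The choice $\lambda_n=1$, $\beta_n=1-\frac1{2n}$ therefore works for every locally Lipschitz generalized nonexpansive mapping with $\Omega\ne\emptyset$. It fails in each Hölder class of exponent less than one, and the same weights fail for the ordinary hybrid method even in the Lipschitz class. Outside Hilbert spaces, only sufficiency has been proved.
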